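\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{A Short Proof for Adaptive Mirror Descent \\ with Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short self-contained proof of Bayandina's convergence theorem for Mirror Descent (MD) with adaptive stepsizes and a functional constraint. The algorithm, the arbitrary norm and the constant are unchanged. The objective of each proximal subproblem, shifted so that it is bounded below by a square, serves as the potential. This replaces the usual one-step lemma and the separate estimate at the starting point. The same argument yields the dual solution.
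\end{abstract}

\section{Introduction}

Non-smooth convex problems with constraints are often solved by switching between subgradients of the objective and of the constraint. The idea is due to Polyak \cite{Polyak}, and it was carried over to Mirror Descent (MD) in \cite{NY}, \cite{CoMirror}. Bayandina \cite[Theorem 1]{Bay} showed that, with adaptive stepsizes, the Lipschitz constant in the complexity bound may be replaced by a mean of the observed subgradient norms. Her proof quotes the one-step lemma of MD. A complete proof, including that lemma, is given in \cite{BDGST}, and the same scheme is used in recent work \cite{Alkousa}.

In this paper, the theorem is proved by following the functions that the method minimizes instead of the Bregman distances to the solution. These functions are nonnegative, and each exceeds the previous one by at most a known affine term. No estimate of the step $x^{i+1}-x^i$ is needed, and the starting point is treated like every other iterate.

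The ingredients are classical. Analysis through the objectives of the subproblems is in the spirit of estimate sequences \cite{NesBook} and was applied to MD by Ito and Fukuda \cite{IF}; see also \cite[Lemma 2]{Nes23}. The closest work is that of Stonyakin et al.\ \cite[(4.1)]{SATSG}, where nonnegativity of the same shifted objective is the acceptance test of a line search. It is combined there with the three-point inequality \cite{CT}, \cite{Tseng}. Our contribution is the shorter arrangement of these ideas, not a new bound.

The rest of the paper has four parts: Section II fixes the setting; Section III contains the algorithm, the proof and a comparison with the usual argument; Section IV recovers the dual solution; Section V concludes.

\section{Preliminaries and Problem Statement}

Let $E$ be a finite-dimensional space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and let $\X\subset E$ be closed and convex. The functions $f,g:\X\to\mathbb{R}$ are convex and have subgradients $\nabla f(x)$, $\nabla g(x)$ at every $x\in\X$. The problem is
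\begin{equation}\label{problem}
f(x)\to\min_{x\in\X}\quad\text{s.t.}\quad g(x)\le 0,
\end{equation}
and $x_*$ denotes a solution. One oracle call at $x$ returns $g(x)$ and the two subgradients.

The distance generating function $d:\X\to\mathbb{R}$ is continuously differentiable and satisfies
$$\langle d'(x)-d'(y),x-y\rangle\ge\|x-y\|^2,\qquad x,y\in\X.$$
Integrating along a segment gives the usual bound for its Bregman divergence:
\begin{equation}\label{V}
\begin{split}
V(x,u)&:=d(u)-d(x)-\langle d'(x),u-x\rangle\\
&\phantom{:}\ge\tfrac12\|u-x\|^2 .
\end{split}
\end{equation}
We normalize $\min_{\X}d=0$, as is implicit in \cite{Bay} and explicit in \cite{BDGST}. An accuracy $\e>0$ and a constant $\Theta_0>0$ with $d(x_*)\le\Theta_0^2$ are given. The proximal mapping is
$$\mathrm{Mirr}_x(p)=\arg\min_{u\in\X}\big\{\langle p,u\rangle+V(x,u)\big\}.$$

\section{Convergence of Adaptive Mirror Descent}

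The method of \cite{Bay} is recalled as Algorithm \ref{MD}.

\begin{algorithm}[H]
\caption{Adaptive Mirror Descent}\label{MD}
\begin{algorithmic}[1]
\State $x^0\gets\arg\min_{\X}d$, \ $I\gets\emptyset$, \ $J\gets\emptyset$, \ $i\gets0$
\Repeat
  \If{$g(x^i)\le\e$}
    \State $p_i\gets\nabla f(x^i)$, \ add $i$ to $I$
  \Else
    \State $p_i\gets\nabla g(x^i)$, \ add $i$ to $J$
  \EndIf
  \State $M_i\gets\|p_i\|_*$, \ $h_i\gets\e/M_i^2$
  \State $x^{i+1}\gets\mathrm{Mirr}_{x^i}(h_ip_i)$, \ $i\gets i+1$
\Until{$\sum_{j<i}M_j^{-2}\ge2\Theta_0^2/\e^2$}
\State $N\gets i$
\State \Return $\bar x^N=\sum_{i\in I}h_ix^i\big/\sum_{i\in I}h_i$
\end{algorithmic}
\end{algorithm}

The stepsize requires $p_i\ne0$. A zero subgradient cannot occur for $i\in J$, because $g(x_*)<g(x^i)$. If it occurs for $i\in I$, then $f(x^i)\le f(x_*)$ and $g(x^i)\le\e$, so $x^i$ can be returned at once.

After $N\ge1$ steps, that is, $N$ oracle calls, define $M>0$ by
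$$\frac{N}{M^2}=\sum_{i<N}\frac1{M_i^2}.$$
The stopping test can then be written in either of the forms
\begin{equation}\label{stop}
N\ge\frac{2M^2\Theta_0^2}{\e^2}
\quad\Longleftrightarrow\quad
\Theta_0^2\le\frac\e2\sum_{i<N}h_i .
\end{equation}

\begin{lemma}\label{lem}
If (\ref{stop}) holds, then every $u\in\X$ with $d(u)\le\Theta_0^2$ satisfies
\begin{equation}\label{key}
\sum_{i<N}h_i\big(\e+\langle p_i,u-x^i\rangle\big)\ge0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $D_0=d$ and
$$D_{i+1}(u)=V(x^i,u)+h_i\big(\tfrac\e2+\langle p_i,u-x^i\rangle\big).$$
Each $D_i$ is $d$ plus an affine function, and the algorithm chooses $x^i$ as its minimizer on $\X$. Each is nonnegative: $d\ge0$, and by (\ref{V}) and $\e=h_iM_i^2$,
\begin{equation}\label{square}
D_{i+1}(u)\ge\tfrac12\big(\|u-x^i\|-h_iM_i\big)^2 .
\end{equation}
Affine terms do not affect a Bregman divergence, so
\begin{equation}\label{tangent}
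\begin{split}
V(x^i,u)&=D_i(u)-D_i(x^i)-\langle D_i'(x^i),u-x^i\rangle\\
&\le D_i(u).
\end{split}
\end{equation}
Here we dropped a nonnegative value and a directional derivative at a minimizer, which is also nonnegative. Inserting (\ref{tangent}) into the definition of $D_{i+1}$ for $i=N-1,\dots,0$ gives
$$0\le D_N(u)\le d(u)+\sum_{i<N}h_i\big(\tfrac\e2+\langle p_i,u-x^i\rangle\big).$$
Finally, $d(u)\le\frac\e2\sum_{i<N}h_i$ by (\ref{stop}).
\end{IEEEproof}

\begin{theorem}[Bayandina]\label{main}
Suppose that (\ref{stop}) holds after $N\ge1$ steps. This is the case when Algorithm \ref{MD} stops, and whenever
\begin{equation}\label{N}
N=\Big\lceil\frac{2M^2\Theta_0^2}{\e^2}\Big\rceil .
\end{equation}
Then $I\ne\emptyset$ and
$$f(\bar x^N)-f(x_*)\le\e,\qquad g(\bar x^N)\le\e .$$
\end{theorem}

\begin{IEEEproof}
Take $u=x_*$ in (\ref{key}). The terms with $i\in J$ are negative, since
$\langle p_i,x_*-x^i\rangle\le g(x_*)-g(x^i)<-\e$.
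Hence $I\ne\emptyset$, and the terms with $i\in I$ have a nonnegative sum. By the subgradient inequality for $f$,
$$\sum_{i\in I}h_i\big(\e+f(x_*)-f(x^i)\big)\ge0 .$$
Thus the $h_i$-weighted mean of $f(x^i)$ over $I$ is at most $f(x_*)+\e$. That of $g(x^i)$ is at most $\e$ by the definition of $I$. Jensen's inequality gives both claims.
\end{IEEEproof}

The algorithm stops at the first $N$ satisfying (\ref{stop}). If $L$ bounds the subgradient norms, then $M\le L$, so it stops within $\lceil2L^2\Theta_0^2/\e^2\rceil$ steps.

The theorem is stated in \cite{Bay} with the equality (\ref{N}). This must be read as a sufficient condition, because the last step may overshoot it. For example, take $\X=\mathbb{R}$, $d=x^2/2$, $g\equiv-1$, $f=\max\{\frac12-2x,\ \frac x2-\frac18\}$, $\e=1$ and $\Theta_0^2=\frac12$. Then $M_0=2$, $M_1=\frac12$, and the method stops at $N=2$, while the right side of (\ref{N}) is $\lceil8/17\rceil=1$. Condition (\ref{stop}) covers both the equality and the actual stopping time.

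It remains to say what has been saved. The usual proof \cite[Lemma 1 and Theorem 1]{BDGST} has five stages:
\begin{enumerate}
\item write the optimality condition at $x^{i+1}$ and split $\langle p_i,x^i-u\rangle$ at that point;
\item expand an inner product into three divergences;
\item absorb the term in $x^{i+1}-x^i$ by the Fenchel--Young inequality;
\item sum, using a second optimality argument to bound $V(x^0,x_*)$;
\item rearrange the stepsize sums over $I$, $J$ and $I\cup J$ to isolate the error.
\end{enumerate}
Above, the splitting in stage 1 is absent, and the square (\ref{square}) at an arbitrary point does the work of stage 3. The two optimality arguments become the single line (\ref{tangent}). For $i\ge1$ that line is a weakened three-point inequality, but it holds by inspection, so the expansion of stage 2 is never carried out. Stage 5 reduces to deleting the negative terms of one sum.

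\section{Dual Problem Solution}

Let $g=\max_m g_m$ for finitely many convex functions $g_m$. For $i\in J$, let $p_i$ be a subgradient at $x^i$ of a function $g_{m(i)}$ with $g_{m(i)}(x^i)=g(x^i)$. As in \cite{Bay}, define
\begin{gather*}
\varphi(\lambda)=\inf_{u\in\X}\Big\{f(u)+\sum_m\lambda_mg_m(u)\Big\},\\
\bar\lambda_m^N=\sum_{i\in J:\,m(i)=m}h_i\Big/\sum_{i\in I}h_i .
\end{gather*}

\begin{theorem}
If (\ref{stop}) holds, then every $u\in\X$ with $d(u)\le\Theta_0^2$ satisfies
$$f(\bar x^N)\le\e+f(u)+\sum_m\bar\lambda_m^Ng_m(u).$$
In particular, if $d\le\Theta_0^2$ on $\X$, then $f(\bar x^N)-\varphi(\bar\lambda^N)\le\e$.
\end{theorem}

\begin{IEEEproof}
The bracket in (\ref{key}) is at most $\e+f(u)-f(x^i)$ for $i\in I$. For $i\in J$ it is at most $\e+g_{m(i)}(u)-g(x^i)<g_{m(i)}(u)$. Divide by $\sum_{i\in I}h_i$, which is positive by Theorem \ref{main}, and apply Jensen's inequality to $f$.
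\end{IEEEproof}

The assumption $d\le\Theta_0^2$ on $\X$ is made in \cite{BDGST} but not in \cite[Theorem 3]{Bay}, and it cannot simply be dropped. Take $\X=[-2,2]$, $d=x^2/2$, $f=-x$, $g=x$, $\e=1$ and $\Theta_0^2=\frac12$. The method stops after one step with $\bar x^1=0$ and $\bar\lambda^1=0$, and the duality gap equals $2$.

\section{Conclusion}

The convergence theorem for adaptive MD with a functional constraint follows, with its original constant, from the square (\ref{square}), the comparison (\ref{tangent}) and convexity. The duality gap estimate comes from the same sum (\ref{key}). The restart scheme of \cite{Bay} uses the convergence theorem only through its statement, and its analysis is not revisited here.

\begin{thebibliography}{99}

\bibitem{Polyak}
B.~T. Polyak, ``A general method of solving extremum problems,'' \emph{Soviet Math. Dokl.}, vol.~8, pp.~593--597, 1967.

\bibitem{NY}
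A.~Nemirovski and D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{CoMirror}
A.~Beck, A.~Ben-Tal, N.~Guttmann-Beck, and L.~Tetruashvili, ``The CoMirror algorithm for solving nonsmooth constrained convex problems,'' \emph{Oper. Res. Lett.}, vol.~38, pp.~493--498, 2010.

\bibitem{Bay}
A.~Bayandina, ``Adaptive mirror descent for constrained optimization,'' arXiv:1705.02029, 2017.

\bibitem{BDGST}
A.~Bayandina, P.~Dvurechensky, A.~Gasnikov, F.~Stonyakin, and A.~Titov, ``Mirror descent and convex optimization problems with non-smooth inequality constraints,'' arXiv:1710.06612, 2017.

\bibitem{Alkousa}
M.~S. Alkousa, F.~S. Stonyakin, B.~A. Alashqar, and S.~S. Ablaev, ``Mirror descent-type algorithms for the variational inequality problem with functional constraints,'' arXiv:2605.16262, 2026.

\bibitem{NesBook}
Yu.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

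\bibitem{IF}
M.~Ito and M.~Fukuda, ``A family of subgradient-based methods for convex optimization problems in a unifying framework,'' arXiv:1403.6526, 2014.

\bibitem{Nes23}
Yu.~Nesterov, ``Primal subgradient methods with predefined stepsizes,'' arXiv:2311.13838, 2023.

\bibitem{SATSG}
F.~Stonyakin, M.~Alkousa, A.~Titov, O.~Savchuk, and A.~Gasnikov, ``Adaptive algorithms for relatively Lipschitz continuous convex optimization problems,'' arXiv:2107.05765, 2021.

\bibitem{CT}
G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, pp.~538--543, 1993.

\bibitem{Tseng}
P.~Tseng, ``On accelerated proximal gradient methods for convex-concave optimization,'' manuscript, 2008.

\end{thebibliography}

\end{document}
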